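# Tight Upper-Level Gradient Complexity of Deterministic Problem-Parameter-Free Bilevel Optimization on Anonymous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A tuned method for decentralized nonconvex–strongly-convex bilevel optimization reaches $\|\nabla\Phi\|^2\le\epsilon$ with $O(N)$ upper-level gradient evaluations per agent. Here $N=L\Delta/\epsilon$, where $L\ge1$ bounds the smoothness of the hyper-objective $\Phi$ and $\Delta\ge1$ bounds its initial gap. We determine how closely a problem-parameter-free method can approach this count, for deterministic anonymous agents with exact oracles and dimension-free guarantees.

Let $D$ bound the network diameter, and let $\kappa$ bound the inverse strong convexity modulus and the other local constants. Consider methods that solve well-conditioned single-agent problems in $O(R(N))$ rounds, for a regular budget $R$ between $N\log N$ and a polynomial. Their optimal worst-case count is
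$$\Theta\big(N+R^{-1}(D+\log\kappa)\big).$$
It is attained by an algorithm that is given no problem constant. If $L$ and $\Delta$ are given, polynomially many rounds are allowed, and $\kappa\ge4(D+1)$, the optimal count is $N$ times an explicit factor. For fixed $N$, this factor grows like $\log\log D+\log^*\kappa$.

## 1 Introduction

In decentralized bilevel optimization, agents jointly minimize an objective that depends on the solution of a second joint minimization problem. Classical methods set their stepsizes from the smoothness constants, the lower-level strong convexity modulus $\mu$, and the mixing parameter $\rho_W$ of the network. Zhai, Yan and Zhang [1] ask whether this information can be dropped without losing performance. For their algorithm AdaSDBO they state a gradient complexity of $O(\epsilon^{-1}\log^4(1/\epsilon))$, with a hidden constant that depends on $\mu$ and $\rho_W$.

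A tuned method can do better than this. It runs the lower-level solver and the gossip protocol long enough that every hypergradient is accurate. It then evaluates the upper-level gradient only as often as gradient descent on $\Phi$ would, however slow the network and the lower level are.

A parameter-free method does not know how long to wait. Agreement among neighbors and a small residual may mean that the inner work is finished. They may also conceal distant agents or a nearly flat direction. This leads to our question.

> **Can a problem-parameter-free method keep its upper-level gradient complexity independent of the network and of the lower-level conditioning? If not, what is the smallest possible dependence?**

### 1.1 Main Contributions

We answer the question up to constant factors for deterministic anonymous agents with exact oracles and dimension-free round guarantees. The notation is that of the abstract.

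- **A lower bound.** A method that solves well-conditioned single-agent problems in $O(R(N))$ rounds, for every initial gap, needs $\Omega(N+R^{-1}(D+\log\kappa))$ upper-level calls in the worst case. The network term appears even when all local smoothness and convexity constants are absolute. The conditioning term appears even with one agent.
- **A matching algorithm.** Given $\epsilon$ and no problem constant, our algorithm attains this bound. For $R(N)=N\log(2N)$, its round complexity is nearly linear in $N$ and in $1/(1-\rho_W)$, and polynomial in $\kappa$. Its gradient count is within a constant of the tuned count once $N\log N\ge D+\log\kappa$.
- **The cost that remains when $L$ and $\Delta$ are known.** For methods with polynomial round complexity, and for $\kappa\ge4(D+1)$, the optimal count is $\Theta(N\ell)$, where
$$\ell:=1+\log\log_N(N+D)+\log^*(N+\kappa)-\log^*N. \tag{1}$$

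Logarithms are to base 2 unless marked, and $\log^*$ is the iterated logarithm.

**Table 1.** Upper-level calls per agent. Here $H=D+\log\kappa$, and $\tau$ is the mixing time defined in Section 2.1. The last three rows take $\epsilon$ as input.

| Method | Constants given | Upper-level calls | Rounds |
|---|---|---|---|
| AdaSDBO, as stated in [1] | none | $C\epsilon^{-1}\log^4(1/\epsilon)$, $C$ depending on $\mu,\rho_W,\dots$ | the same |
| Tuned (Remark 3.10) | $L,\Delta,\kappa,\tau$ | $O(N)$ | $O(\kappa^4\tau N\log 2N)$ |
| Theorem 3.9, $R(N)=N\log 2N$ | none | $\Theta(N+H/\log 2H)$ | $O(\kappa^{17}\tau N\log 2N)$ |
| Theorem 3.12, $\kappa\ge4(D+1)$ | $L,\Delta$ | $\Theta(N\ell)$ | polynomial |

### 1.2 Related Works

**Parameter-free bilevel optimization.** Yang et al. [2] give centralized methods based on accumulated gradient norms, and AdaSDBO [1] takes this approach to networks. Shi et al. [3] combine residual-based inner loops with backtracking on inexact values of $\Phi$. Their analysis assumes a horizon at least of order $1/\mu$. Our outer iteration is of the same kind as theirs.

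**Lower bounds.** For tuned decentralized methods, it is well known that gradient complexity can be separated from communication complexity [4, 5]. The cost of unknown parameters has mainly been studied with stochastic oracles [6, 7, 8]. We know of no earlier lower bound on the gradient cost of not knowing the network or $\mu$ with exact oracles. Appendix A credits the techniques we use.

### 1.3 Comparisons with Prior Approaches

The bounds in [1, 2] describe the dependence on $\epsilon$ for a fixed problem. Theorem 3.9 also determines, in our model, the best possible dependence on the network and the conditioning. Both can be removed from the leading term, and an additive term of known size must remain.

Our $L$ is the smoothness of $\Phi$ itself, which can be much smaller than its worst-case estimate in terms of $\kappa$. Lower bounds that make $\Phi$ rough by making $\mu$ small also apply to tuned methods, so they address a different question.

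We quote the rate of [1] but do not use it. Its supporting Lemma 3.6, which bounds the accumulators logarithmically, needs a further hypothesis. For two fully connected agents with $l_{1,2}(y)=\frac12(y\mp1)^2$, started at $y=0$, the lower-level accumulator grows like $\sqrt t$.

## 2 Algorithm Development

### 2.1 Problem Model

There are $n$ agents, and agent $i$ holds $f_i,l_i:\mathbb R^p\times\mathbb R^q\to\mathbb R$. With $f=\frac1n\sum_if_i$ and $l=\frac1n\sum_il_i$, the problem is
$$\min_x\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y l(x,y).$$
The hypergradient is $\nabla\Phi=\nabla_xf-\nabla^2_{xy}l\,v^*$, where $v^*=[\nabla^2_{yy}l]^{-1}\nabla_yf$ and all terms are evaluated at $(x,y^*(x))$.

**Assumption 2.1.** The matrix $W=(w_{ij})$ is nonnegative and doubly stochastic, and $\rho_W:=\|W-\mathbf 1\mathbf 1^\top/n\|_2^2<1$.

There is an edge from $j$ to $i$ when $w_{ij}>0$. Put $\tau=\lceil2\ln(16n)/(1-\rho_W)\rceil$. For $B\ge\tau$ we have $\|W^B-\mathbf 1\mathbf 1^\top/n\|_2\le1/(16n)$. Hence the graph is strongly connected, with diameter at most $\tau$. A *ring* gives weight $1/3$ to each agent and to each of its two neighbors.

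**Algorithms.** All agents run the same deterministic program, which is given $p$, $q$ and $\epsilon$. They have no identifiers and are not told $n$ or $W$. In each synchronous round $t=1,2,\dots$, an agent may make one oracle call of either type:

- An *upper call* at $(x,y)$ returns $f_i$ and $\nabla f_i$.
- A *lower call* at $(x,y,v)$ returns $l_i$, $\nabla l_i$, $\nabla^2_{yy}l_i\,v$ and $\nabla^2_{xy}l_i\,v$.

The agent then broadcasts an arbitrary message. It receives the distinct messages of its in-neighbors, each with the total weight $\sum_j w_{ij}$ of its senders. Finally it outputs a point $x_{i,t}$.

This model covers gossip, gradient tracking, max-consensus and the stepsize tracking of [1]. Memory and local computation are unrestricted.

### 2.2 Algorithm Development

We first write the algorithm in terms of one communication primitive. We then implement the primitive on an unknown network.

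For local vectors $z_i$, let $\operatorname{diam}(z)=\max_{i,j}\|z_i-z_j\|$. The primitive **Mix** replaces $z_i$ by $z_i'$ and gives all agents a common pair $(\hat z,\sigma)$ such that
$$\textstyle\sum_iz_i'=\sum_iz_i,\qquad \max_i\|z_i'-\hat z\|\le\sigma\le\frac14\operatorname{diam}(z). \tag{2}$$
Thus Mix at least halves $\operatorname{diam}(z)$, and $\hat z$ is within $\sigma$ of the mean.

An *operation* consists of at most one oracle call followed by one Mix. An *idle* operation mixes zeros. A run is *ideal* if every Mix satisfies (2). The procedures below branch only on common values, so in an ideal run the agents share $x$, $y$ and $v$.

**Solve$(h,\delta)$**, for local maps $h_i$ with mean $h$:

1. Set $y=0$, $k=2$ and $z_i=h_i(0)$, and Mix once.
2. While $V:=\|\hat z\|+2\sigma>\delta$, do the following. Set $y^+=y-\hat z/k$, add $h_i(y^+)-h_i(y)$ to $z_i$, and Mix $\log(8k^2)$ times. Keep the step if the new $V$ is at most $1-1/(2k^2)$ times the old one. Otherwise undo it and double $k$.
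3. Return $y$.

**Eval$(x,\delta)$:**

1. Obtain $y$ from Solve with $h_i=\nabla_yl_i(x,\cdot)$, and make one upper call at $(x,y)$.
2. Obtain $v$ from Solve with $h_i(v)=\nabla^2_{yy}l_i(x,y)v-\nabla_yf_i(x,y)$. Both solves use tolerance $\delta$.
3. Mix the vectors $(f_i,\ \nabla_xf_i-\nabla^2_{xy}l_i\,v)$ until $\sigma\le\delta$. Return $\hat z=:(\phi,g)$.

**Descent$(m,\delta)$**, with all evaluations at tolerance $\delta$:

1. Set $x=0$ and $\eta=\sqrt\epsilon$, and evaluate $(\phi,g)$ at $x$.
2. Make trials while $\|g\|>\sqrt\epsilon/2$, $\eta\ge\sqrt\epsilon/m$, and fewer than $m$ trials have been made. A trial evaluates $(\phi',g')$ at $x'=x-\eta g/\|g\|$. If $\phi'\le\phi-\eta\sqrt\epsilon/4$, it replaces $(x,\phi,g)$ by $(x',\phi',g')$. Otherwise it is rejected and $\eta$ is halved.
3. Return $x$.

The *witnesses* of a run of Descent are at most four of its evaluations: those at the initial point, the returned point, and the two points of the last rejected trial.

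**Addressing unknown conditioning.** High accuracy at every step would be too slow on easy problems. We therefore spend it on the witnesses.

> **Algorithm 1** (with round budget $R$). For epochs $m=1,2,4,\dots$:
>
> 1. Set $\xi=1/(32m^2)$, $\delta=m^{-4}$ and $\delta'=m^{-4}2^{-R(m)}$.
> 2. Run Descent$(m,\delta)$.
> 3. Evaluate its witnesses again with tolerance $\delta'$. If a value or a gradient changes by more than $\xi/2$, run Descent$(m,\delta')$.
> 4. Make the last returned point the output. The initial output is $0$.
>
> Each upper call in epoch $m$ is preceded by $\lceil R(m)/m\rceil$ idle operations.

**Addressing the unknown network.** In a *flood*, each agent repeatedly replaces a value by the largest of its own and those received. Vectors are ordered lexicographically.

An *attempt* at Mix with parameter $B$ has five phases of $B$ rounds each. Two floods compute $\hat z^0=\max_iz_i$ and $\sigma^0=\max_i\|z_i-\hat z^0\|$. Gossip then computes $z'=W^Bz$. Two more floods compute $\hat z$ and $\sigma$ from $z'$ in the same way. An agent's *test* passes if:

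- none of its flooded values changed in the last round of its flood;
- all messages it received belonged to the expected phase;
- $\sigma\le\sigma^0/4$.

A test can pass at one agent and fail far away. Agents therefore proceed provisionally, and roll back when they hear of a failure.

Fix positive integers $\beta_0,\beta_1,\dots$ with $\beta_{k+1}\ge2\beta_k$. Algorithm 1 uses $\beta_k=2^k$. Each agent keeps a binary *record* $a=(a_1,a_2,\dots)$, initially zero, and attaches it to every message.

A record divides time into consecutive *slots*. Slot $r$ has parameter $B_r=\beta_{a_1+\dots+a_{r-1}}$ and consists of $B_r$ waiting rounds followed by an attempt. It is *launched* in the first round of the attempt, and it is *marked* if $a_r=1$. At the launch of an unmarked slot, the agent starts its next operation, reusing the stored answer if it has made the same oracle call before.

At the end of every round, each agent applies two rules in order.

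- **(R1)** Suppose the lexicographically largest record received exceeds its own, and they first differ at position $r$. The agent restores the program state it had before slot $r$ and erases its bits from $r$ on. It then marks slots $r,r+1,\dots$ in turn, updating the timetable each time, until it reaches a slot that is not yet launched.
- **(R2)** Suppose an unmarked slot ends. The agent completes the operation if its test passed. Otherwise it undoes the operation and marks the slot.

## 3 Theoretical Analysis

### 3.1 Technical Challenges

- **Errors cannot be measured.** Without $\mu$, a residual does not bound the error of an evaluation. A few accurate evaluations must validate a whole run.
- **Failures are learned late.** A late restart is itself a failure. We must bound the work lost in the resulting cascades.
- **Deceptions must be consistent.** To obtain the factor $\ell$, one instance must imitate a sequence of easier instances, each for as long as the algorithm is allowed to spend on it.

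### 3.2 Assumptions and Definitions

**Assumption 3.1.** The functions $f_i,l_i$ are twice continuously differentiable. For some $\kappa\ge2$:

- $l_i$ is $(1/\kappa)$-strongly convex in $y$;
- $\nabla f_i$, $\nabla l_i$, $\nabla^2_{xy}l_i$ and $\nabla^2_{yy}l_i$ are $\kappa$-Lipschitz;
- $|f_i(0,0)|$, $\|\nabla f_i(0,0)\|$ and $\|\nabla_yl_i(0,0)\|$ are at most $\kappa$.

The upper bounds do not need $f_i$ to be Lipschitz. All our hard instances do have Lipschitz $f_i$, so they also satisfy the assumptions of [1].

Throughout, $c_1$ and $c_2$ are absolute constants fixed in Appendix C, and $0<\epsilon\le1/(2c_1)$.

**Definition 3.2.** For $L,\Delta\ge1$, the class $\mathcal P(L,\Delta,\kappa,D)$ contains the instances, in all dimensions, that satisfy Assumptions 2.1 and 3.1, have diameter at most $D$, and have an $L$-smooth $\Phi$ with $\Phi(0)-\inf\Phi\le\Delta$. We write $N=L\Delta/\epsilon$.

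A point is *$\epsilon$-stationary* if $\|\nabla\Phi\|^2\le\epsilon$ there. Let $T_\epsilon$ be the first round in which $\bar x_t=\frac1n\sum_ix_{i,t}$ is $\epsilon$-stationary. Let $\mathrm{Gc}$ be the largest number of upper calls that an agent makes through round $T_\epsilon$, with $\mathrm{Gc}=\infty$ if $T_\epsilon=\infty$.

**Definition 3.3.** A *budget* is a continuous function $R$ on $[1,\infty)$ such that $R(1)=1$, $R(m)/m$ is nondecreasing, $R(m)\ge m\log(2m)$, and $R(2m)\le c_RR(m)$ for a constant $c_R$. Examples are $m^a\log^b(2m)$ with $a,b\ge1$.

An instance is *benign* if it lies in $\mathcal P(1,\Delta,4,0)$ and $f$ is $N$-Lipschitz. In particular it has one agent. An algorithm that is not given $\Delta$ is *$R$-fast* if, for some $C_0\ge1$, it has $T_\epsilon\le C_0R(N)$ on all benign instances, for all $\Delta$ and $\epsilon$.

### 3.3 Theoretical Results

Three lemmas give the upper bounds. The *error* of an evaluation at $x$ is $\max\{|\phi-\Phi(x)|,\|g-\nabla\Phi(x)\|\}$.

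**Lemma 3.4 (Evaluation Errors).** Under Assumption 3.1, let $m\ge1$, $\|x\|\le m$ and $0<\delta\le1$. In an ideal run, Eval$(x,\delta)$ uses one upper call and $O(\kappa^3\log(\kappa m/\delta))$ operations. Its error is at most $\kappa^{12}m\delta$.

**Lemma 3.5 (Four Witnesses).** On $\mathcal P(L,\Delta,\kappa,D)$, let $m\ge68N$. If the witnesses of Descent$(m,\delta)$ have error at most $1/(32m^2)$, then it returns an $\epsilon$-stationary point. The other evaluations may be arbitrary.

**Lemma 3.6 (Rollback).** Under Assumption 2.1, let the diameter be $D$, and let $\bar\beta$ be the first $\beta_k\ge2\tau$. The protocol simulates an ideal run in the following sense.

1. All agents complete its $S$-th operation together, by round $6\bar\beta(S+1)$. Its attempts have parameter at most $\bar\beta$.
2. Until then, an agent makes the oracle calls of these $S$ operations and some extra calls. The extra calls lie in at most one *stretch* for each $k$ with $\beta_k<2D$. A stretch consists of at most $2D/\beta_k$ consecutive operations of the agent's program, run with parameter $\beta_k$ and possibly incorrect Mix values.
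3. In all but at most $2D\log(4\tau)$ rounds, all agents have completed exactly the same initial segment of the ideal run.

The next two lemmas give the lower bounds. They apply to every algorithm of Section 2.1.

**Lemma 3.7 (Hidden Curvature).** Fix integers $M\ge1$ and $0=T_0<T_1<\dots<T_S$. For all large enough $p,q$, there are single-agent instances $I_1,\dots,I_{S+1}$ with 1-smooth $\Phi$ and the following properties.

1. The gap of $I_s$ is at most $c_1M\epsilon$ for $s\le S$, and that of $I_{S+1}$ is at most $1$.
2. $I_1$ has $\kappa=4$ and a $c_1M$-Lipschitz $f$. For $s\ge1$, $I_{s+1}$ has $\kappa=c_2M4^{T_s}$.
3. The runs on $I_s$ and $I_{S+1}$ agree through round $T_s$, and $T_\epsilon(I_{S+1})>T_S$.
4. If $s\le S$ and $T_\epsilon(I_s)\le T_s$, then at least $M$ upper calls are made in rounds $T_{s-1}+1,\dots,T_\epsilon(I_s)$.

**Lemma 3.8 (Hidden Agents).** Let a network contain nonempty sets $\mathcal X,\mathcal Y$ such that every path from $\mathcal X$ to $\mathcal Y$ is longer than $T$. Apply Lemma 3.7 with $S=1$, $T_1=T$ and $p$ large, and suppose $T_\epsilon(I_1)\le T$. Then this network carries an instance with
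$$L=\Delta=1,\qquad \kappa=1+2n/\min\{|\mathcal X|,|\mathcal Y|\},\qquad T_\epsilon>T,$$
on which every agent of $\mathcal Y$ makes at least $M$ upper calls in the first $T$ rounds.

**Theorem 3.9 (No Constants Given).** Let $R$ be a budget, and consider the deterministic anonymous model of Section 2.1.

(i) For every $R$-fast algorithm and all $\Delta\ge1$, $\kappa\ge9$ and $D\ge0$, some instance in $\mathcal P(1,\Delta,\kappa,D)$ has
$$\mathrm{Gc}=\Omega\big(N+R^{-1}(D+\log\kappa)\big).$$

(ii) Algorithm 1 is $R$-fast. On every instance in $\mathcal P(L,\Delta,\kappa,D)$, all agents output a common $\epsilon$-stationary point within $O(\kappa^{17}\tau R(N))$ rounds, each having made
$$O\big(N+R^{-1}(D+\log\kappa)\big)$$
upper calls. They also output a common $\epsilon$-stationary point in all but at most $2D\log(4\tau)$ later rounds.

The constants depend only on $R$ and, in (i), on $C_0$.

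**Remark 3.10 (The Tuned Benchmark).** Given $N$, $\kappa$ and $\tau$, take $m=\lceil68N\rceil$ and $\beta_0=2\tau$, and run Descent$(m,1/(32\kappa^{12}m^3))$. By Lemmas 3.4–3.6, this uses at most $68N+2$ upper calls and $O(\kappa^4\tau N\log2N)$ rounds. The additive term in Theorem 3.9 is therefore caused by the missing information.

**Corollary 3.11.** Fix an $R$-fast algorithm and $\epsilon$. On every network of sufficiently large diameter $D$, some instance with $L=\Delta=1$ and $\kappa=2n+1$ has $\mathrm{Gc}=\Omega(R^{-1}(D))$.

On a sufficiently large ring with $n$ divisible by four, one can take $\kappa=9$. A quarter of the agents then make $\Omega\big(R^{-1}((1-\rho_W)^{-1/2})\big)$ upper calls before round $T_\epsilon$. In both cases a tuned method needs only $O(1/\epsilon)$.

For the last theorem, call an algorithm *polynomial* if it is given $L$ and $\Delta$ and satisfies $T_\epsilon\le(\kappa N\tau)^\alpha$ on every class $\mathcal P(L,\Delta,\kappa,D)$, for a fixed $\alpha\ge1$.

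**Theorem 3.12 ($L$ and $\Delta$ Given).** In the same model, let $\ell$ be as in (1).

(i) For every polynomial algorithm and all $\Delta\ge1$, $D\ge0$ and $\kappa\ge4(D+1)$, some instance in $\mathcal P(1,\Delta,\kappa,D)$ has $\mathrm{Gc}=\Omega(N\ell)$. The constant depends only on $\alpha$.

(ii) Some polynomial algorithm has $\mathrm{Gc}=O(N\ell)$ on every class $\mathcal P(L,\Delta,\kappa,D)$.

Thus a single agent that knows $L$, $\Delta$ and $\epsilon$ still pays a factor $\Theta(\log^*\kappa)$ as $\kappa\to\infty$, if it is deterministic and polynomial.

## 4 Conclusions and Limitations

For deterministic anonymous agents with polynomial, dimension-free round guarantees, parameter-free methods cannot match the tuned upper-level gradient complexity uniformly. Theorems 3.9 and 3.12 give the loss up to constants. In Theorem 3.9 it exceeds a constant factor only when $D+\log\kappa$ is large compared with $R(N)$. The network term is thus relevant to long, sparse networks, while the conditioning term matters only for extremely small $\mu$.

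The lower bounds rely on the model. Identifiers would let agents measure the diameter, and random probes can detect flat directions in moderate dimension. We claim no lower bound in those settings.

We optimize only the number of upper calls, and the powers of $\kappa$ in the round bounds are not optimized. Unlike AdaSDBO, our algorithms have inner loops, use function values, and store past states.

## A Additional Discussion on Related Works

**Lower-bound techniques.** We use the hard function of Carmon et al. [9] and the resisting-oracle method [10]. Splitting a chain between distant agents is standard [4, 5]. The indistinguishability of anonymous networks and their covers goes back to Angluin [12].

The closest precedent for Lemma 3.7 is due to Chen, Xu and Zhang [11], who hide a hypergradient from zero-respecting methods behind a strictly convex lower level. Our lower level must also imitate a succession of better-conditioned problems. This forces the algorithm to spend upper calls while it waits.

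**Algorithmic techniques.** Yadav and Salapaka [13] certify consensus with maximum and minimum protocols, given a diameter bound. Provisional execution with rollback is due to Jefferson [14]. Solve is a form of gradient tracking [15].

Parameter-free single-level decentralized methods appear in [16, 17, 18], and [17] also adapts an estimate of the diameter. Lemma 3.6 supplies the bound on discarded oracle calls that a tight result requires.

## B Proof Sketch

**Step 1.** Four accurate witnesses validate a run of Descent. They can be checked to accuracy $2^{-R(m)}$ within the budget of epoch $m$. This suffices once $R(m)\gtrsim\log\kappa$.

**Step 2.** Every agent learns of a failed Mix within $2D$ rounds. At parameter $B$ it therefore wastes $O(R^{-1}(2D/B))$ upper calls, and these losses sum geometrically.

**Step 3.** A benign problem can be imitated for $T$ rounds by a network of diameter $O(T)$, or by a lower level of curvature $2^{-O(T)}$. An $R$-fast algorithm makes $\Omega(R^{-1}(T))$ upper calls in that time.

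**Step 4.** When $N$ is known, we repeat the imitation, forcing $\Omega(N)$ calls each time. Each repetition raises $D$ to a constant power or exponentiates $\kappa$. This gives $\log\log D$ and $\log^*\kappa$ repetitions.

## C Proofs of Supporting Lemmas

### C.1 Proof of Lemma 3.4

In both uses of Solve, each $h_i$ is the gradient of a $\kappa$-smooth, $(1/\kappa)$-strongly convex function. The mean of the $z_i$ is always $h(y)$. Hence $\|h(y)\|\le V\le\delta$ on return.

Suppose $k\ge\kappa$. We have $h(y^+)=h(y)-A\hat z/k$ for a symmetric matrix $A$ with spectrum in $[1/\kappa,\kappa]$. Therefore
$$\|h(y^+)\|\le(1-k^{-2})\|\hat z\|+\sigma.$$
Before mixing, the updated $z_i$ have diameter at most $2\sigma+2\|\hat z\|$. After mixing, (2) gives $\sigma^+\le(\sigma+\|\hat z\|)/(8k^2)$. Thus
$$V^+\le\|h(y^+)\|+3\sigma^+\le\Big(1-\frac1{2k^2}\Big)V,$$
and the step is kept. It follows that $k<2\kappa$ throughout. There are $O(\log\kappa)$ undone steps and $O(\kappa^2\log(2+\max_i\|h_i(0)\|/\delta))$ kept steps. Each takes $O(\log\kappa)$ operations.

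Since $\|\nabla_yl_i(x,0)\|\le2\kappa m$, we have $\|y^*\|\le2\kappa^2m$. Also $\|y-y^*\|\le\kappa\delta$. So $(x,y)$ and $(x,y^*)$ lie in the ball of radius $3\kappa^2m$ about the origin, where $\|\nabla f_i\|\le G:=4\kappa^3m$. In particular $\|v^*\|\le\kappa G$, and
$$\|\nabla^2_{yy}l(x,y)v^*-\nabla_yf(x,y)\|\le(\kappa^2G+\kappa)\kappa\delta\le2\kappa^3G\delta.$$
Consequently $\|v-v^*\|\le3\kappa^4G\delta$, and
$$\|g-\nabla\Phi(x)\|\le\delta+\kappa^2\delta+\kappa^3G\delta+3\kappa^5G\delta\le4\kappa^5G\delta\le\kappa^{12}m\delta.$$
The value error is at most $\delta+\kappa G\delta$, which is smaller.

The initial vectors of both solves and of the last mixing loop have norm polynomial in $\kappa m$. This gives the operation count. ∎

### C.2 Proof of Lemma 3.5

Put $\xi=1/(32m^2)$. Every trial has $\eta\ge\sqrt\epsilon/m$, and $m\ge1/\epsilon$. Hence $\xi\le\eta\sqrt\epsilon/32$ and $\xi\le\sqrt\epsilon/32$. At the last rejected trial, if there is one, smoothness gives
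$$-\frac{\eta\sqrt\epsilon}4<\phi'-\phi\le2\xi-\eta(\|g\|-\xi)+\frac{L\eta^2}2\le-\frac{13}{32}\eta\sqrt\epsilon+\frac{L\eta^2}2.$$
That trial therefore has $\eta>\sqrt\epsilon/(4L)$. Since $\eta$ never increases, $\eta>\sqrt\epsilon/(8L)\ge\sqrt\epsilon/m$ throughout the run. There are at most $\log(8L)\le3N$ rejections.

Each accepted trial reduces the stored value $\phi$ by at least $\epsilon/(32L)$. The first and last stored values are witnesses, so the total reduction is at most $\Delta+2\xi\le2\Delta$. There are thus at most $64N$ acceptances.

Fewer than $m$ trials are made, so the loop stops because $\|g\|\le\sqrt\epsilon/2$. The returned point is a witness, and its true gradient has norm at most $\sqrt\epsilon/2+\xi\le\sqrt\epsilon$. ∎

### C.3 Proof of Lemma 3.6

**Attempts.** Suppose all agents execute an attempt together and all tests pass. At the end of each flood, every value is at least those of the in-neighbors. By strong connectivity, all values equal the global maximum. Since gossip preserves the mean and $\sigma^0\le\operatorname{diam}(z)$, property (2) holds.

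Conversely, if $B\ge2\tau$, the floods stabilize before their last round. Moreover
$$\sigma\le\operatorname{diam}(z')\le\frac{2\sqrt n}{16n}\operatorname{diam}(z)\le\frac{\sigma^0}4,$$
so all tests pass.

**The true record.** A record marks only slots that have been launched. Hence the record produced by (R1) is lexicographically at least the one received. Each agent's record is nondecreasing in time.

Define $a^*$ inductively: $a_r^*=1$ if some agent at some time holds a record beginning with $(a_1^*,\dots,a_{r-1}^*,1)$, and $a_r^*=0$ otherwise. Every record ever held is at most $a^*$. Let $t_r$ be the last round of slot $r$ under $a^*$. Call this slot *bad* if $a_r^*=1$, and *good* otherwise.

An agent *knows* $r$ if its first $r$ bits agree with $a^*$. It then knows $r$ forever, and its out-neighbors know $r$ one round later. For a good slot $r$, knowing $r-1$ implies knowing $r$. It follows that every agent eventually knows every $r$.

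An agent is *late* for $r$ if it does not know $r-1$ when slot $r$ of $a^*$ is launched. It can subsequently learn $r-1$ only through (R1), because (R2) would act at the end of an earlier slot. That application of (R1) marks $r$. So a slot with a late agent is bad.

If nobody is late, all agents execute the slot together without interruption. It is then bad exactly when some test fails. The good slots therefore form an ideal run.

**Every agent knows $r$ by round $t_r+2D$.** It suffices to find one agent that knows $r$ by round $t_r+D$. Suppose nobody knows it at the end of round $t_r$. Let $r'\le r$ be the least index that nobody knows then.

Slot $r'$ is bad. Some agent $i$ was late for it, since otherwise a failed test would have revealed it in round $t_{r'}$. At the end of round $t_r$, agent $i$ still does not know $r'-1$, or it would have marked $r'$.

Another agent does know $r'-1$, so $i$ learns it within $D$ further rounds. Rule (R1) then marks $r'$ and all following launched slots. The resulting record is at most $a^*$, so these marks agree with $a^*$. They include slot $r$, which proves the claim.

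Consequently nobody is late for a slot with $B_r\ge2D$, and a slot with $B_r\ge2\tau$ is good. Bad slots have distinct parameters below $2\tau$. There are at most $\log(4\tau)$ of them, and their parameters sum to at most $\bar\beta$. This proves part 1.

Outside the intervals $[t_r,t_r+2D)$ with $r$ bad, everyone knows all slots that have ended. This proves part 3.

**One stretch per parameter.** Define the *level* of a record with $k$ ones to be $\beta_k$. An agent launches operations with parameter equal to its level. We claim that its level never decreases, and that after a launch the next change of record strictly increases it.

This is clear for (R2). Consider (R1), with first changed position $r$. If the old record has no marks after $r$, the level increases.

Otherwise, compare all records with the given first $r-1$ bits. The record that marks every slot from $r$ on reaches each higher parameter earliest. So if the old record had launched a slot of parameter $B$ at a position at least $r$, the new record marks a slot of parameter $B$. Applying this to the last marked slot shows that the level does not decrease. Applying it to a launched slot at the current level gives the strict increase.

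Thus all launches by one agent at parameter $\beta_k$ use the same record and are consecutive operations of its program.

A launch of slot $r'$ while knowing $r'-1$ makes the next call of the ideal run, and repetitions use the stored answer. For the remaining launches, let $r$ be the first index that this fixed record gets wrong. These launches are $6\beta_k$ rounds apart and lie in $(t_r+\beta_k,\ t_r+2D]$. There are none if $\beta_k\ge2D$, and at most $2D/\beta_k$ otherwise. This proves part 2. ∎

### C.4 The Hard Upper-Level Function

Let $\Psi(u)=\exp(1-(2u-1)^{-2})$ for $u>1/2$, and $\Psi(u)=0$ otherwise. Let $\Gamma(u)=\sqrt e\int_{-\infty}^ue^{-t^2/2}dt$. Carmon et al. [9] define the smooth function
$$\bar F_M(\omega)=-\Gamma(\omega_1)+\sum_{j=2}^M\big[\Psi(-\omega_{j-1})\Gamma(-\omega_j)-\Psi(\omega_{j-1})\Gamma(\omega_j)\big].$$
By their Lemmas 1–3, $\|\nabla\bar F_M(\omega)\|>1$ whenever $\omega_M=0$, and $\nabla\bar F_M$ is $c_0$-Lipschitz for an absolute constant $c_0\ge1$. After enlarging $c_0$, the formula shows that $|\bar F_M|$ and $\|\nabla\bar F_M\|$ are at most $c_0M$ everywhere, and at most $c_0$ at the origin.

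Set $c_1=2c_0^2$. For orthonormal $e_1,\dots,e_M\in\mathbb R^p$, the *chain of length $M$* is
$$F(x)=c_0\epsilon\,\bar F_M\Big(\frac{\langle e_1,x\rangle}{c_0\sqrt\epsilon},\dots,\frac{\langle e_M,x\rangle}{c_0\sqrt\epsilon}\Big).$$
Its *head* $P$ is the chain of length one with direction $e_1$. The following properties are immediate.

- **(F1)** $F$ is 1-smooth and $c_1M$-Lipschitz, and $|F|\le c_1M\epsilon/2$. Also $|F(0)|\le1$ and $\|\nabla F(0)\|\le1$.
- **(F2)** No point orthogonal to $e_M$ is $\epsilon$-stationary for $F$.
- **(F3)** At a point orthogonal to $e_j,\dots,e_M$, the value and gradient of $F$ are determined by $e_1,\dots,e_j$.
- **(F4)** At a point orthogonal to $e_1,\dots,e_{M-1}$, both $F-P$ and its gradient vanish.

### C.5 Proof of Lemma 3.7

**The instances.** Put $k_s=T_s+1$ and $K=k_S$. For orthonormal $u_1,\dots,u_K\in\mathbb R^q$, write $\omega_j=\langle u_j,y\rangle$. In instance $I_s$, let $\theta_j=2^{-j}$ for $j\in\{k_1,\dots,k_{s-1}\}$, and $\theta_j=1$ otherwise. With $\theta_0\omega_0:=1$, define
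$$l^{(s)}(y)=\frac12\sum_{j=1}^K\Big(\theta_j\omega_j-\frac12\theta_{j-1}\omega_{j-1}\Big)^2+\frac12\big(\|y\|^2-\|\omega\|^2\big).$$

The bidiagonal matrix with entries $1$ and $-1/2$ has singular values in $[1/2,3/2]$. So the Hessian of $l^{(s)}$ has spectrum in $[\min_j\theta_j^2/4,\ 9/4]$. Also $\|\nabla l^{(s)}(0)\|=1/2$. The minimizer has $\omega_j=2^{-j}/\theta_j$, and in particular $\omega_{k_r}=1$ for $r<s$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Let $F_1,\dots,F_S$ be chains of length $M$, and let $F_{S+1}$ be a chain of length one. Define
$$f^{(s)}(x,y)=F_1(x)+\sum_{r=1}^{s-1}\psi(\omega_{k_r})\big(F_{r+1}(x)-F_r(x)\big).$$
At $y^*$ the sum telescopes, so the hyper-objective of $I_s$ is $F_s$. This gives part 1.

By (F1), each summand has gradient and Hessian of norm $O(M)$, and it vanishes near the origin. Instance $I_{s+1}$ has $s\le T_s$ summands and $1/\mu\le4^{T_s+2}$. This gives part 2 for an absolute constant $c_2$.

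**Choosing the directions.** We simulate the algorithm and choose the directions as needed. Call rounds $T_{s-1}+1,\dots,T_s$ *stage $s$*.

In round $t$, after seeing its query if there is one, choose $u_t$ orthogonal to the earlier $u_j$ and to all vectors $y,v$ queried so far. Choose $u_K$ in the same way at the end. The query in round $t$ is then orthogonal to $u_t,\dots,u_K$.

Since the quadratic is tridiagonal, a lower call in round $t$ depends only on $u_j$ and $\theta_j$ for $j\le t$. During stage $s$, these are the same for all of $I_s,\dots,I_{S+1}$.

An upper call in stage $s$ has $\omega_{k_r}=0$ for $r\ge s$. All these instances therefore return the answer of $f^{(s)}$. The chains $F_1,\dots,F_{s-1}$ are already fixed, and we construct $F_s$ during the stage.

At the $j$-th upper call of the stage, for $j\le M$, choose the direction $e_j$ of $F_s$ orthogonal to its earlier directions, to all $x$-queries so far, and to all earlier outputs. By (F3), the answer does not depend on the later choices. If directions remain at the end of the stage, choose them by the same rule. Finally, choose the direction of $F_{S+1}$ orthogonal to all outputs through round $T_S$.

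All these choices are possible if $p\ge M+2T_S+1$ and $q\ge3K$. Part 3 follows from the agreement of the answers and from (F2).

The last direction of $F_s$ is orthogonal to every output before the $M$-th upper call of stage $s$. If there is no such call, it is orthogonal to every output through round $T_s$. So (F2) gives part 4. ∎

### C.6 Proof of Lemma 3.8

Let $(F,l)$ be the data of $I_1$. We build the instance in three steps.

First, give $(F,l)$ to every agent. By induction, all agents send the same messages and behave as the single agent does. Each makes at least $M$ upper calls in $T$ rounds. Choose a unit vector $e_1$ orthogonal to the $x$-queries of these rounds, and let $P$ be the corresponding head.

Second, add $\frac n{|\mathcal X|}(P-F)$ to $f_i$ for $i\in\mathcal X$. Information travels one edge per round, so the first $T$ rounds of the agents in $\mathcal Y$ are unchanged. Choose a unit vector $e_2$ orthogonal to $e_1$ and to $\bar x_1,\dots,\bar x_T$ in this run. Let $F'$ be the chain with directions $e_1,e_2$.

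Third, add $\frac n{|\mathcal Y|}(F'-P)$ to $f_i$ for $i\in\mathcal Y$. By (F4), no oracle answer in the first $T$ rounds changes.

The hyper-objective is now $F'$, whose gap is at most $2c_1\epsilon\le1$. By (F2), $T_\epsilon>T$. The bound on $\kappa$ follows from (F1). ∎

## D Proofs of Theorem 3.9, Corollary 3.11 and Theorem 3.12

For $S\ge1$ and $a\ge1$, Definition 3.3 gives
$$R^{-1}(aS)\le aR^{-1}(S),\qquad R^{-1}(c_RS)\ge2R^{-1}(S). \tag{3}$$

### D.1 Proof of Theorem 3.9(i) and Corollary 3.11

Apply Lemma 3.7 with $S=1$, $M=\lfloor N/c_1\rfloor\ge2$ and $T_1=\lceil C_0R(N)\rceil$. Instance $I_1$ is benign and belongs to the class. Part 4 of the lemma gives $\mathrm{Gc}\ge M=\Omega(N)$.

Next take any integer $M\ge1/\epsilon$, and put $T=T(M):=\lceil C_0R(c_1M)\rceil$. Apply the lemma with $S=1$ and $T_1=T$. Now $I_1$ is benign with gap bound $c_1M\epsilon\ge1$, so $T_\epsilon(I_1)\le T$. We obtain two instances with $\mathrm{Gc}\ge M$.

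- The first is $I_2$, by parts 3 and 4. Since $M\le2^T$, it lies in $\mathcal P(1,1,c_28^T,0)$.
- For the second, divide a ring of $4T$ agents into four equal arcs, and take opposite arcs as $\mathcal X,\mathcal Y$. Lemma 3.8 gives an instance in $\mathcal P(1,1,9,2T)$.

One of them lies in $\mathcal P(1,\Delta,\kappa,D)$ provided that
$$T(M)\le\max\Big\{\frac D2,\ \frac13\log\frac{\kappa}{c_2}\Big\}.$$
If some $M\ge1/\epsilon$ satisfies this, the largest such $M$ is $\Omega(R^{-1}(D+\log\kappa))$ by (3). Otherwise $D+\log\kappa=O(R(1/\epsilon))$, so $R^{-1}(D+\log\kappa)=O(N)$ and the first bound suffices. This proves (i).

For the corollary, let $\mathcal X$ and $\mathcal Y$ be the endpoints of a shortest path of length $D$, and take the largest $M$ with $T(M)<D$. On a ring, use opposite quarters and $T(M)\le n/4$. The second eigenvalue of the ring is $(1+2\cos(2\pi/n))/3$, so $1-\rho_W=\Theta(n^{-2})$. ∎

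### D.2 Proof of Theorem 3.9(ii)

**Correctness of the ideal run.** Let $m^*$ be the least power of two with $m^*\ge68N$ and $R(m^*)\ge12\log\kappa$. Then $m^*=O(N+R^{-1}(\log\kappa))$.

All points evaluated in epoch $m$ have norm at most $m$. For $m\ge m^*$, Lemma 3.4 bounds the error at tolerance $\delta'$ by
$$\kappa^{12}m^{-3}2^{-R(m)}\le\xi/2.$$
If step 3 finds no discrepancy, the original witnesses have error at most $\xi$. If it finds one, the second run has accurate witnesses. By Lemma 3.5, every epoch $m\ge m^*$ outputs an $\epsilon$-stationary point.

**Rounds.** A discrepancy implies $2\kappa^{12}m^{-3}>\xi/2$, that is, $m<128\kappa^{12}$.

By Lemma 3.4 and $R(m)\ge m\log(2m)$, the first run and the witness checks take $O(\kappa^4R(m))$ operations, including the idle ones. A second run, when it occurs, takes $O(m\kappa^4R(m))=O(\kappa^{16}R(m))$ operations. The total through epoch $m^*$ is
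$$O(\kappa^{16}R(m^*))=O(\kappa^{17}R(N)).$$
Since $\bar\beta<4\tau$, parts 1 and 3 of Lemma 3.6 give the round bound and the statement about later outputs. On benign instances $\kappa=4$ and $\tau=6$, so the algorithm is $R$-fast.

**Upper calls.** Epoch $m$ makes at most $2m+6$ upper calls, whatever Mix returns. The ideal run through epoch $m^*$ therefore makes $O(m^*)$ of them.

Consider at most $S$ consecutive operations, with $S\ge1$ and arbitrary Mix values, and put $m_0=R^{-1}(S)$. Epochs $m\le m_0$ contribute $O(m_0)$ upper calls. In later epochs, upper calls are at least $R(m_0)/m_0=S/m_0$ operations apart, so these contribute at most $m_0+1$.

By part 2 of Lemma 3.6, the number of extra calls is therefore
$$O\Big(\sum_{k\ge0:\ 2^k<2D}R^{-1}(2D/2^k)\Big)=O\big(R^{-1}(D+1)\big),$$
because (3) makes the terms decay geometrically. Adding the two counts proves (ii). ∎

### D.3 Proof of Theorem 3.12(i)

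Put $M=\lfloor N/c_1\rfloor\ge2$. The algorithm receives the same $L=1$ and $\Delta$ on every instance below.

**The conditioning term.** Define
$$\kappa_1=4,\qquad T_s=\lceil(6\kappa_sN)^\alpha\rceil,\qquad \kappa_{s+1}=c_2M4^{T_s}.$$
The instance $I_s$ of Lemma 3.7 belongs to $\mathcal P(1,\Delta,\kappa_s,0)$, so $T_\epsilon(I_s)\le T_s$. By parts 3 and 4, $\mathrm{Gc}(I_1)\ge M$ and $\mathrm{Gc}(I_{S+1})\ge SM$.

The recursion gives $\log^*(N\kappa_{s+1})\le\log^*(N\kappa_s)+O_\alpha(1)$. Hence the largest $S\ge0$ with $\kappa_{S+1}\le\kappa$ satisfies
$$1+S=\Omega_\alpha\big(1+\log^*(N+\kappa)-\log^*N\big).$$

**The network term.** We construct instances $J_s$ on rings of $n_s$ agents, with $l_i(y)=y^2/2$ and with $f_i$ independent of $y$. Let $\tau_s$ be the mixing time of the $s$-th ring. Set $n_0=3$, $T_0=0$, and
$$n_{s+1}=2(T_s+1)n_s,\qquad T_{s+1}=\lceil(4n_{s+1}N\tau_{s+1})^\alpha\rceil.$$
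These numbers do not depend on $p$, so we fix $p$ large enough for all the stages used.

We prove by induction that some $J_s\in\mathcal P(1,\Delta,4n_s,n_s)$, whose hyper-objective $\Phi_s$ is zero or a chain, forces agent $0$ to make at least $s(M-1)$ upper calls through round $T_\epsilon(J_s)$. For $s\ge1$ this round is at most $T_s$. For $J_0$, take $f_i=0$.

Given $J_s$, copy its data periodically around the ring of $n_{s+1}$ agents. Each agent then behaves as its counterpart does. Choose $e_1$ orthogonal to agent $0$'s queries through round $T_s$, and let $P$ be the corresponding head.

Add $n_{s+1}(P-\Phi_s)$ to the function of the agent opposite $0$. Add $n_{s+1}(F-P)$ to that of agent $0$, where $F$ is a chain of length $M$ with head $P$. The new hyper-objective is $F$. By (F1), the local constants are at most $4n_s+2n_{s+1}\le4n_{s+1}$.

The remaining directions of $F$ are chosen during the run. At agent $0$'s $j$-th upper call after round $T_s$, for $j<M$, choose $e_{j+1}$ orthogonal to the earlier directions, to all of that agent's queries so far, and to all earlier average outputs. Choose any directions left after round $T_{s+1}$ by the same rule. By (F3) and (F4), these choices are consistent with all answers already given.

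Through round $T_s$, agent $0$ sees neither change. The opposite agent is too far away, and its own added term vanishes at its queries by (F4). It therefore repeats its $s(M-1)$ calls.

By (F2), no average output through round $T_{s+1}$ is $\epsilon$-stationary until agent $0$ has made $M-1$ upper calls after round $T_s$. The algorithm must succeed by round $T_{s+1}$, so it makes these calls. This completes the induction.

Since $\tau_s=O(n_s^3)$, we have $n_s\le N^{b^{s+1}}$ for a constant $b=b(\alpha)$. Whenever $n_s\le D$, the condition $\kappa\ge4(D+1)$ places $J_s$ in the class. This allows $\Omega_\alpha(\log\log_N(N+D))-O(1)$ stages. Taking the largest of the bounds obtained proves (i). ∎

### D.4 Proof of Theorem 3.12(ii)

Let $m=\lceil68N\rceil$, and use the rollback protocol with $\beta_k=m^{2^k}$. Starting from $b=m$, repeat the following stage.

1. Perform $\lceil\log b\rceil$ idle operations.
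2. Run Descent$(m,1/b)$ and output its result.
3. Replace $b$ by $2^{\max\{b,B\}}$, where $B$ is the parameter of the latest attempt.

By Lemmas 3.4 and 3.5, an ideal stage succeeds once $b\ge32\kappa^{12}m^3$. This takes $O(1+\log^*(N+\kappa)-\log^*N)$ stages, each with at most $m+1$ upper calls.

Through the first such stage, $\log b\le\max\{32\kappa^{12}m^3,\bar\beta\}$, and $\bar\beta\le\max\{m,4\tau^2\}$. By Lemmas 3.4 and 3.6, the algorithm is polynomial.

It remains to count the extra calls. Let $K$ be the number of indices $k$ with $\beta_k<2D$. Then $2D\le\beta_K$ and $K=O(1+\log\log_N(N+D))$.

Consider a stretch with parameter $\beta_k$. After its first change of stage, $\log b\ge\beta_k$, and each further change at least exponentiates $\log b$. A stage contained in the stretch has $\log b\le2D$, because of its idle operations. The stretch therefore meets at most $3+\log^*\beta_K-\log^*\beta_k$ stages.

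Put $\gamma=\log\log m>2$. Then $\log^*\beta_k=2+\log^*(k+\gamma)$. Since $\log^*(2u)\le1+\log^*u$ for $u\ge2$, the number of stages met by all stretches is at most
$$\sum_{k=0}^{K-1}\Big(4+\log\frac{K+1}{k+1}\Big)=O(K).$$
Each stage makes at most $m+1$ upper calls. Together with the ideal run, this gives $\mathrm{Gc}=O(N\ell)$. ∎
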